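# The stochastic orders generated by $f$-majorization, with applications to the comparison of standby systems and extreme order statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which stochastic comparisons follow from $f$-majorization of scale parameters. Let $f$ be twice continuously differentiable on $(0,\infty)$ with $f'>0$, and let $\phi$ be continuous on $[0,\infty)$. Consider i.i.d. variables $Z_i$ whose logarithm has a log-concave density. We prove that $E\phi(\theta_1Z_1+\dots+\theta_nZ_n)$ preserves $f$-majorization for all $n$ and all such $Z_i$ if and only if $(\phi(x+h)-\phi(x))/h^q$ is increasing in $h$ for every $x\ge0$ and every value $q$ of $1+\theta f''(\theta)/f'(\theta)$. This joins the inequalities of Yu ($q=0$) and of Marshall and Proschan ($q=1$) by a continuum of sharp inequalities. In particular, for $0<q<1$, weak submajorization of the $q$th powers of the weights orders all stop-loss moments of degree $q$. Unlike the two endpoint results, this can fail for exchangeable variables with jointly log-concave logarithms. We also obtain the corresponding characterization for the largest order statistic.

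## 1 Introduction

The lifetime of a parallel, series or cold standby system is the maximum, the minimum or the sum of the lifetimes of its components. The effect of heterogeneity on these lifetimes has been studied through majorization since Pledger and Proschan [12]. Weaker conditions came later, notably the $p$-larger order [2] and reciprocal majorization [18]. Bashkar, Torabi, Dolati and Belzunce [1] treated all of these as cases of $f$-majorization, and gave sufficient conditions on $f$ for comparing extreme order statistics in some familiar stochastic orders.

Their framework suggests the opposite question. Once $f$ is chosen, which stochastic order does $f$-majorization produce? We ask it for the scale model $X_i=\theta_iZ_i$, with i.i.d. $Z_i$ whose logarithm has a log-concave density.

Two cases are known for sums. Marshall and Proschan [8] proved that majorization of the weights gives the convex order, for any exchangeable $Z_i$. Yu [17] proved that, in the model above, majorization of their logarithms gives the usual stochastic order; see [16] for non-identical components. Following Karlin and Rinott [5], Pan, Xu and Hu [11] obtained the usual stochastic order from majorization of the $q$th powers, $0<q<1$, when $Z_i^{q/(q-1)}$ has a log-concave density. That conclusion fails already for exponential components with $q=1/2$ (Example 3.4). Chen, Hu, Shneer and Zou [3] obtained the usual stochastic order in the reverse direction for a class of infinite-mean distributions. For maxima, the logarithmic case is due to Khaledi, Farsinezhad and Kochar [6].

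The results of [3, 5, 11] keep the stochastic order fixed and restrict the distribution. We keep Yu's class of distributions and, for every twice continuously differentiable $f$ with $f'>0$, find all continuous test functions that work throughout the class. For $f(\theta)=\theta^q$ with $0<q<1$, the resulting order lies between the usual stochastic and increasing convex orders, and it compares the fractional partial moments of the type considered by Fishburn [4]. To our knowledge this question has not been considered before.

Section 2 contains the definitions and lemmas, including the main new inequality (Lemma 2.4). Section 3 treats standby systems, extreme order statistics and dependent components. Section 4 concludes.

We write $\mathbb R_+=[0,\infty)$, $\mathbb R_{++}=(0,\infty)$ and $x_+=\max(x,0)$. Monotonicity is meant in the weak sense. Functions of vectors are taken coordinatewise, and $X_{1:n}$ and $X_{n:n}$ are the sample minimum and maximum.

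## 2 Preliminaries on majorization and new classes of functions

Let $x_{(1)}\le\dots\le x_{(n)}$ be the ordered coordinates of $\boldsymbol x$.

**Definition 1.** We write

- (i) $\boldsymbol x\preceq_{\rm w}\boldsymbol y$ if $\sum_{i\ge j}x_{(i)}\le\sum_{i\ge j}y_{(i)}$ for all $j$;
- (ii) $\boldsymbol x\preceq^{\rm w}\boldsymbol y$ if $\sum_{i\le j}x_{(i)}\ge\sum_{i\le j}y_{(i)}$ for all $j$;
- (iii) $\boldsymbol x\preceq^{\rm m}\boldsymbol y$ if both hold.

Following [1], $\boldsymbol x\preceq_{\rm wf}\boldsymbol y$, $\boldsymbol x\preceq^{\rm wf}\boldsymbol y$ and $\boldsymbol x\preceq^{\rm fm}\boldsymbol y$ mean that the respective relation holds between $f(\boldsymbol x)$ and $f(\boldsymbol y)$.

We use four standard facts from [9, 2.B.1, 3.A.4, 4.B and 5.A.9].

- **(M1)** Vectors related by $\preceq^{\rm m}$ are joined by a finite majorization chain in which each step changes two coordinates.
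- **(M2)** A symmetric $C^1$ function on the square of an open interval preserves $\preceq^{\rm m}$ if its first partial derivative is at least its second whenever $x_1>x_2$.
- **(M3)** $\boldsymbol x\preceq_{\rm w}\boldsymbol y$ if and only if $\sum h(x_i)\le\sum h(y_i)$ for all increasing convex $h$. It is enough to test $h(x)=(x-a)_+$.
- **(M4)** If $\boldsymbol x\preceq_{\rm w}\boldsymbol y$ ($\boldsymbol x\preceq^{\rm w}\boldsymbol y$), there is $\boldsymbol z\preceq^{\rm m}\boldsymbol y$ with $\boldsymbol x\le\boldsymbol z$ ($\boldsymbol x\ge\boldsymbol z$) coordinatewise.

Call $f:\mathbb R_{++}\to\mathbb R$ *admissible* if it is $C^2$ and $f'>0$. Functions with $f'<0$ are covered by passing to $-f$, which interchanges the two weak orders. Put
$$Q_f=\{1+\theta f''(\theta)/f'(\theta):\theta>0\}.$$
Thus $Q_f=\{q\}$ for $f(\theta)=\theta^q/q$, and $Q_f=\{0\}$ for $f=\log$. By the mean value theorem applied to $\log(e^uf'(e^u))$, for all $\theta>0$ and $c>1$,
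$$c\theta f'(c\theta)=c^q\,\theta f'(\theta)\quad\text{for some }q\in Q_f. \tag{2.1}$$

**Definition 2.** For real $q$, let $\mathcal C_q$ be the class of continuous $\phi:\mathbb R_+\to\mathbb R$ such that
$$h\mapsto\frac{\phi(x+h)-\phi(x)}{h^q}$$
is increasing on $\mathbb R_{++}$ for every $x\ge0$.

**Lemma 2.1.**

- (i) If $\phi\in\mathcal C_q$, then so are $\phi(x+\cdot)$ for $x\ge 0$ and the $C^1$ functions $\phi_\varepsilon(x)=\varepsilon^{-1}\int_0^\varepsilon\phi(x+r)\,dr$. Continuous pointwise limits of members of $\mathcal C_q$ are in $\mathcal C_q$.
- (ii) A $C^1$ function with derivative $v$ is in $\mathcal C_q$ if and only if
$$(b-t)\,v(b)\ge q\int_t^bv\qquad(0\le t<b). \tag{2.2}$$
In this case $(1-q)v\ge0$.
- (iii) Members of $\mathcal C_q$ are increasing if $q<1$ and decreasing if $q>1$. The class $\mathcal C_1$ consists of all continuous convex functions. For $q\le0$, $\mathcal C_q$ consists of all continuous increasing functions.

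*Proof.* Part (i) is immediate. Differentiation in $h$ gives (2.2), and dividing by $b-t$ and letting $t\uparrow b$ gives $(1-q)v\ge0$. Applying this to $\phi_\varepsilon$ proves the first statement of (iii). The rest follows from the definition. ∎

For $0<q\le1$ and $v\ge0$, condition (2.2) says that $v$ is a one-sided $A_1$ weight in the sense of Sawyer [14], with constant at most $1/q$.

**Example 2.2.** Let $0<q\le1$, $t\ge0$ and $\phi(x)=(x-t)_+^q$. The quotient in Definition 2 equals $(1-(t-x)/h)_+^q$ if $x\le t$. If $x>t$, it equals $(1+u)^q-u^q$ with $u=(x-t)/h$. Both expressions increase in $h$, so $\phi\in\mathcal C_q$. Taking $x=t$ shows that $\phi\notin\mathcal C_r$ for $r>q$.

The next lemma will give the necessity parts of our theorems.

**Lemma 2.3.** Let $f$ be admissible and $D$ continuous on $\mathbb R_{++}$. For each $\eta>0$ let $H_\eta$ satisfy $\theta H_\eta'(\theta)=D(\eta\theta)$. If $H_\eta(\theta_1)+H_\eta(\theta_2)$ preserves $\preceq^{\rm fm}$ for every $\eta$, then $D(h)/h^q$ is increasing for every $q\in Q_f$.

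*Proof.* The function $H_\eta\circ f^{-1}$ is continuous and midpoint convex, so $D(\eta\theta)/(\theta f'(\theta))$ is increasing in $\theta$. Fix $\theta$ with $q=1+\theta f''(\theta)/f'(\theta)$, and put $\omega(c)=cf'(c\theta)/f'(\theta)$. Since $\eta$ is arbitrary, $D(ch)\ge\omega(c)D(h)$ for all $h>0$ and $c>1$. Iteration gives $D(ch)\ge\omega(c^{1/j})^jD(h)$, and $\omega(c^{1/j})^j\to c^q$ as $j\to\infty$. ∎

**Definition 3.** Let $Z>0$ have an absolutely continuous distribution function $G$ with density $g$. We write $G\in\mathcal L$ if $\log Z$ has a log-concave density, and $G\in\mathcal R$ if $u\mapsto G(e^u)$ is log-concave.

The condition $G\in\mathcal R$ says that $x\tilde r(x)$ is decreasing, where $\tilde r=g/G$ is the reversed hazard rate. Marginals of log-concave functions are log-concave [13], so $\mathcal L\subset\mathcal R$. The class $\mathcal L$ contains the gamma, Weibull, generalized gamma, lognormal, Pareto and (zero-location) Fréchet distributions. It also contains the *power function distributions*
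$$G_{\alpha,\eta}(z)=(z/\eta)^\alpha,\qquad 0<z\le\eta,\quad\alpha,\eta>0 .$$

Call $G$ *regular* if $\log Z=V+N$, where $V$ is bounded with a log-concave density and $N$ is an independent nondegenerate normal variable. The density of $\log Z$ is then positive, log-concave and real analytic. Put
$$\pi(z)=zg(z),\qquad\beta(z)=z\pi'(z)/\pi(z),$$
so that $\pi'=\beta g$ on $\mathbb R_{++}$. Here $\beta$ is the logarithmic derivative of the density of $\log Z$, evaluated at $\log z$. It is therefore strictly decreasing. Extended by zero to $(-\infty,0]$, the functions $g$ and $\pi$ are smooth. They and their derivatives decay faster than any power at $0$ and at $\infty$.

In Lemmas 2.4–2.6, $G$ is regular, $Z_1,Z_2$ are independent copies of $Z$, and $c>1$. Define
$$m_1(s)=E\,\pi\big((s-Z)/c\big),\qquad m_2(s)=E\,\pi(s-cZ).$$
A change of variables gives, for $v$ of polynomial growth,
$$\int vm_1=E[cZ_1\,v(cZ_1+Z_2)],\qquad\int vm_2=E[Z_2\,v(cZ_1+Z_2)]. \tag{2.3}$$

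**Lemma 2.4.** For all $t\ge0$ and $y>0$,
$$\int_t^{t+cy}m_1\ \ge\ c\int_t^{t+y}m_2 . \tag{2.4}$$
In particular, $m_1\ge m_2$ and $\int_t^\infty m_1\ge c\int_t^\infty m_2$.

*Proof.* The last two statements follow by letting $y\to0$ and $y\to\infty$. Put $\tau=t/(c+1)$ and
$$\Lambda(z)=G\big((t-z)/c\big)-G(t-cz).$$
Then $\Lambda\le0$ on $(-\infty,\tau]$ and $\Lambda\ge0$ on $[\tau,\infty)$. For $r\ge0$,
$$\int g(z+r)\Lambda(z)\,dz=P(Z_1+cZ_2\le t+r)-P(cZ_1+Z_2\le t+cr)\le0, \tag{2.5}$$
with equality at $r=0$. By (2.3) and a shift of the variable,
$$\frac1c\int_t^{t+cy}m_1=\int[\pi(z+y)-\pi(z)]\,G(t-cz)\,dz,$$
$$\int_t^{t+y}m_2=\int[\pi(z+y)-\pi(z)]\,G\big((t-z)/c\big)\,dz .$$
So we must prove that
$$I=\int_{\mathbb R}[\pi(z)-\pi(z+y)]\,\Lambda(z)\,dz\ge0 .$$

*Case 1: $\pi(\tau+y)\ge\pi(\tau)$.* For $z>-y$ let
$$A(z)=\frac{\pi(z+y)-\pi(z)}{G(z+y)-G(z)}=E[\beta(Z)\mid z<Z\le z+y].$$
The conditional distribution increases stochastically with $z$, so $A$ is decreasing. Hence $-A(z)\Lambda(z)\ge-A(\tau)\Lambda(z)$. Since $A(\tau)\ge0$, (2.5) gives
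$$I\ge-A(\tau)\int[G(z+y)-G(z)]\Lambda(z)\,dz=-A(\tau)\int_0^y\!\!\int g(z+r)\Lambda(z)\,dz\,dr\ge0 .$$

*Case 2: $\pi(\tau+y)<\pi(\tau)$.* Here $\tau>0$. The integrand of $I$ is nonnegative for $z\le0$. For $z>0$ it equals $\psi g\Lambda$, where
$$\psi(z)=z(1-\rho(z)),\qquad\rho(z)=\pi(z+y)/\pi(z).$$
Since $\beta(z+y)\le\beta(z)$,
$$\psi'(z)=1-\rho(z)\Big(1-\beta(z)+\frac{z\beta(z+y)}{z+y}\Big)\ge1-\rho(z)\Big(1-\frac{y\beta(z)}{z+y}\Big).$$
We claim that $\psi'(z)\ge0$ whenever $\psi(z)>0$. If $\beta(z)\ge0$, this follows from $\rho(z)<1$. If $\beta(z)<0$, it follows from the two bounds
$$\rho(z)=\exp\int_z^{z+y}\frac{\beta(u)}u\,du\le(1+y/z)^{\beta(z)},$$
$$1-\frac{y\beta(z)}{z+y}\le1-\beta(z)\log(1+y/z)\le(1+y/z)^{-\beta(z)} .$$
Thus $\psi$ increases from any point at which it is positive. As $\psi(\tau)>0$, we have $\psi\le\psi(\tau)$ on $(0,\tau]$ and $\psi\ge\psi(\tau)$ on $[\tau,\infty)$. Therefore $I\ge\psi(\tau)\int g\Lambda=0$. ∎

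The two limiting cases of (2.4) are differential forms of the inequalities of Yu and of Marshall and Proschan. To use the intermediate cases, we need an auxiliary fact about the shape of $m_2$.

**Lemma 2.5.** On $\mathbb R_{++}$, the function $m_2$ strictly increases and then strictly decreases.

*Proof.* We have $m_2=p_1*p_2$ with $p_1=\pi$ and $p_2(x)=g(x/c)/c$. Both functions $e_i(x)=xp_i'(x)/p_i(x)$ are strictly decreasing. Writing $s=x+(s-x)$ in $sm_2''(s)=s\int_0^sp_1'(x)p_2'(s-x)\,dx$ gives
$$sm_2''(s)=\int_0^sp_1'(x)p_2(s-x)e_2(s-x)\,dx+\int_0^sp_2'(x)p_1(s-x)e_1(s-x)\,dx .$$
Suppose that $m_2'(s)=\int_0^sp_1'(x)p_2(s-x)\,dx=0$ for some $s>0$. Then $p_1'$ changes sign from $+$ to $-$ at a point $x_1\in(0,s)$. The first integral in the display equals
$$\int_0^sp_1'(x)p_2(s-x)\,[e_2(s-x)-e_2(s-x_1)]\,dx<0 .$$
The second is negative by the same argument. So every critical point is a strict local maximum. Since $m_2$ is positive and vanishes at $0$ and $\infty$, there is exactly one. ∎

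For $0\le t<b$ and $\sigma\ge1$ define
$$K_\sigma(v;t,b)=\int_t^b\Big[v(x)+(\sigma-1)\min_{[x,\,x+\sigma(b-x)]}v\Big]dx .$$
By Lemma 2.5, for $0<\mu<\mu_0=\max m_2$ the set $\{m_2>\mu\}$ is an interval $(t_\mu,b_\mu)$.

**Lemma 2.6.** For every continuous $v$ on $\mathbb R_+$ of polynomial growth,
$$\int_0^{\mu_0}K_c(v;t_\mu,b_\mu)\,d\mu\le\int vm_1 . \tag{2.6}$$

*Proof.* The rapid decay of $m_2$ makes every power of $b_\mu$ integrable in $\mu$. By truncation and dominated convergence, we may assume that $v$ is bounded. Adding a constant to $v$ changes both sides equally, because $\int m_1=c\int m_2$. So we may assume $v\ge0$.

For a compact interval $J\subset\mathbb R_{++}$, we have $\min_Jv>\lambda$ exactly when $J$ lies in one component of $\{x>0:v(x)>\lambda\}$. Summing over components and integrating over $\lambda>0$, we see that it suffices to prove (2.6) for $v=\mathbf 1_{(A,B)}$, where $0\le A<B\le\infty$.

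If $B=\infty$, the left side is $c\int_A^\infty m_2$, and Lemma 2.4 applies. Let $B<\infty$ and put $x'=x+(B-x)/c$. For $x\in(A,B)\cap(t_\mu,b_\mu)$, the minimum in $K_c$ equals $1$ exactly when $b_\mu<x'$, that is, when $m_2(x')<\mu$. Hence the left side of (2.6) is
$$\int_A^Bm_2+(c-1)\int_A^B[m_2(x)-m_2(x')]_+\,dx .$$
Now $x'>x$, and $x'$ increases with $x$. By Lemma 2.5, the difference $m_2(x)-m_2(x')$ is therefore nonpositive on $(A,x_0)$ and positive on $(x_0,B)$, for some $x_0\in[A,B]$. Since $dx'=(1-1/c)\,dx$, the last display equals
$$\int_A^{x_0}m_2+c\int_{x_0}^{x_0'}m_2 .$$
By Lemma 2.4 and $x_0+c(x_0'-x_0)=B$, this is at most $\int_A^{x_0}m_1+\int_{x_0}^Bm_1$. ∎

The last lemma concerns the test function alone. Its first step is the rising sun argument of F. Riesz.

**Lemma 2.7.** Let $q\ge0$, and let $v$ be continuous and satisfy (2.2). Then, for $c>1$ and $0\le t<b$,
$$K_c(v;t,b)\ge c^q\int_t^bv .$$

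*Proof.* Put $w(x)=\min_{[x,b]}v$ for $t\le x\le b$. We first show that
$$q\int_t^sv\le\int_t^sw\qquad\text{if }s\in[t,b]\text{ and either }s=t\text{ or }v(s)=w(s). \tag{2.7}$$
Where $v=w$, we have $qv\le w$ by Lemma 2.1(ii). On each component $(x_1,x_2)$ of $\{x\in(t,s):v(x)>w(x)\}$, the function $w$ is constant and equal to $v(x_2)$. There (2.2) gives $q\int_{x_1}^{x_2}v\le\int_{x_1}^{x_2}w$. Summing proves (2.7).

For $\lambda<v(b)$, let $(b-a(\lambda),b+k(\lambda))$ be the component of $\{x>t:v(x)>\lambda\}$ containing $b$. We allow $k(\lambda)=\infty$, and set $a(\lambda)=k(\lambda)=0$ for $\lambda=v(b)$. Fix $\ell<\min_{[t,\,t+c(b-t)]}v$. For $1\le\sigma\le c$, integration over levels gives
$$R(\sigma):=K_\sigma(v;t,b)=\int_t^bv+(\sigma-1)\ell(b-t)+\int_\ell^{v(b)}\min\{(\sigma-1)a(\xi),k(\xi)\}\,d\xi .$$
So $R$ is Lipschitz, with right derivative
$$R'(\sigma)=\ell(b-t)+\int_\ell^{v(b)}a(\xi)\,\mathbf 1\{k(\xi)>(\sigma-1)a(\xi)\}\,d\xi .$$

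Fix $\sigma\in(1,c)$. Call a level $\lambda\in[\ell,v(b)]$ *saturated* if $k(\lambda)\le(\sigma-1)a(\lambda)$. The level $v(b)$ is saturated. Define the continuous function
$$P(\lambda)=\ell(b-t)+\int_\ell^\lambda a(\xi)\,d\xi=\int_t^b\min(w,\lambda)=\int_t^{b-a(\lambda)}w+\lambda a(\lambda).$$

Let $\lambda$ be saturated, and abbreviate $a=a(\lambda)$ and $k=k(\lambda)$. In the formula for $R$, bound the minimum by its first entry when $\xi<\lambda$ and by its second when $\xi>\lambda$. Since $\int_\lambda^{v(b)}k(\xi)\,d\xi\le\int_b^{b+k}(v-\lambda)$, we obtain
$$R(\sigma)\le\int_t^{b-a}v+\int_{b-a}^{b+k}v+\Delta,\qquad\Delta=(\sigma-1)\int_t^{b-a}w+\lambda\big((\sigma-1)a-k\big).$$
We estimate $q$ times each of the three terms.

- By (2.7), $q\int_t^{b-a}v\le\int_t^{b-a}w$.
- Since $v(b+k)=\lambda$, condition (2.2) gives $q\int_{b-a}^{b+k}v\le\lambda(a+k)$.
- Both $\lambda$ and $w(x)$ are values of $v$, and $(1-q)v\ge0$. As $\lambda$ is saturated, this gives $q\Delta\le\Delta$.

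Adding these estimates gives $qR(\sigma)\le\sigma P(\lambda)$.

Let $\lambda_1$ be the infimum of the saturated levels. No level below $\lambda_1$ is saturated, so $P(\lambda_1)\le R'(\sigma)$. Hence $qR(\sigma)\le\sigma R'(\sigma)$, and $\sigma^{-q}R(\sigma)$ is increasing. Since $R(1)=\int_t^bv$, the lemma follows. ∎

## 3 Applications to the comparison of systems in the scale model

Let $Z_1,\dots,Z_n$ be i.i.d. with baseline distribution $G$, and let $\boldsymbol\theta,\boldsymbol\theta^*\in\mathbb R_{++}^n$. Put $X_i=\theta_iZ_i$ and $X_i^*=\theta_i^*Z_i$. The rates $\lambda_i$ used in [1] are the numbers $1/\theta_i$. Expectations are allowed to be infinite.

### 3.1 Comparison of standby systems

Write $S_n=X_1+\dots+X_n$ and $S_n^*=X_1^*+\dots+X_n^*$. The following is our main result.

**Theorem 3.1.** Let $f$ be admissible and let $\phi:\mathbb R_+\to\mathbb R$ be continuous. The following are equivalent.

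- (i) $\phi\in\mathcal C_q$ for every $q\in Q_f$.
- (ii) For every $n\ge2$ and every $G\in\mathcal L$,
$$\boldsymbol\theta\preceq^{\rm fm}\boldsymbol\theta^*\ \Longrightarrow\ E\phi(S_n)\le E\phi(S_n^*). \tag{3.1}$$
- (iii) The implication (3.1) holds for every $n\ge2$ and every power function baseline.

If these conditions hold and $\phi$ is increasing (decreasing), then $\preceq^{\rm fm}$ can be replaced by $\preceq_{\rm wf}$ (by $\preceq^{\rm wf}$).

*Proof.* The last statement follows from (M4), and (ii) clearly implies (iii).

*(i) implies (ii).* We begin with three reductions.

First, $\phi$ is monotone or convex by Lemma 2.1. It is therefore the sum of a monotone function and a bounded one, and the expectations exist. Conditioning $Z$ on an interval preserves $\mathcal L$. Condition on $Z\le j$, couple by quantiles, and use monotone and bounded convergence; then do the same with $Z\ge1/j$. This reduces the problem to bounded $\log Z$.

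Second, by (M1), conditioning on the unchanged components, and Lemma 2.1(i), we may assume that $n=2$ and that $\phi$ is $C^1$. Let $v=\phi'$.

Third, we may assume that $v$ has polynomial growth. If some $q\in Q_f$ exceeds $1$, then Definition 2 and (2.2) give $|v(b)|\le q|\phi(1)-\phi(0)|\,b^{q-1}$ for $b\ge1$. Otherwise $v$ is nonnegative or increasing, and we replace it by the bounded function $\min(v,M)$. This preserves (2.2) for $q\le1$ and $M\ge0$. For large $M$ it leaves $\phi$ unchanged on the ranges of $S_2$ and $S_2^*$. We can now add a small normal variable to $\log Z$. By dominated convergence, it suffices to treat regular $G$.

Let $\Psi(\theta_1,\theta_2)=E\phi(\theta_1Z_1+\theta_2Z_2)$ and $c=\theta_1/\theta_2>1$. Form $m_1$ and $m_2$ from the regular variable $\theta_2Z$. By (2.3), $\theta_i\,\partial\Psi/\partial\theta_i=\int vm_i$. By (M2), applied in the variables $f(\theta_i)$, and by (2.1), it is enough to prove
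$$\int vm_1\ge c^q\int vm_2\qquad(q\in Q_f). \tag{3.2}$$
For $q\ge0$, Lemmas 2.6 and 2.7 give
$$\int vm_1\ge\int_0^{\mu_0}K_c(v;t_\mu,b_\mu)\,d\mu\ge c^q\int_0^{\mu_0}\!\int_{t_\mu}^{b_\mu}v(x)\,dx\,d\mu=c^q\int vm_2 .$$
For $q<0$ we have $v\ge0$, and (3.2) follows from $m_1\ge m_2$.

*(iii) implies (i).* Take $G=G_{\alpha,\eta}$ and $x>0$. Append $j$ components of scale $x/(jEZ)$ to two comparable pairs of scale parameters. This preserves $\preceq^{\rm fm}$. Letting $j\to\infty$, the law of large numbers and bounded convergence show that $E\phi(x+\theta_1Z_1+\theta_2Z_2)$ preserves $\preceq^{\rm fm}$ for every $x\ge0$. Averaging over $x$ gives the same property for $\phi_\varepsilon$.

Fix $x\ge0$ and put $D(h)=\phi_\varepsilon(x+h)-\phi_\varepsilon(x)$. As $\alpha\downarrow0$,
$$\alpha^{-1}ED(\theta Z)=\int_0^{\eta\theta}D(h)\Big(\frac h{\eta\theta}\Big)^\alpha\frac{dh}h\ \longrightarrow\ H_\eta(\theta):=\int_0^{\eta\theta}D(h)\frac{dh}h .$$
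Since $D$ is locally Lipschitz and $D(0)=0$, on bounded sets we have
$$|D(y_1+y_2)-D(y_1)-D(y_2)|\le C\min(y_1,y_2)\le C\sqrt{y_1y_2}.$$
Also $(E\sqrt Z)^2=O(\alpha^2)$. Hence
$$\alpha^{-1}ED(\theta_1Z_1+\theta_2Z_2)\to H_\eta(\theta_1)+H_\eta(\theta_2),$$
and the limit preserves $\preceq^{\rm fm}$. Lemma 2.3 shows that $\phi_\varepsilon\in\mathcal C_q$ for every $q\in Q_f$. Let $\varepsilon\to0$. ∎

The limit $\alpha\downarrow0$ plays the same role here as the small Poisson parameter in the necessity argument of [3, Theorem 3].

With $f=\log$, Theorem 3.1 gives Yu's theorem [17, Theorem 1]. With $f(\theta)=\theta$, it gives the Marshall–Proschan inequality for baselines in $\mathcal L$. The theorem also shows when $f$-majorization carries no information: if $Q_f$ contains points on both sides of $1$, only constant functions satisfy (ii).

For powers between the two known cases, Example 2.2 and Theorem 3.1 give the following.

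**Corollary 3.2.** Let $G\in\mathcal L$ and $0<q\le1$. If $\boldsymbol\theta^q\preceq_{\rm w}(\boldsymbol\theta^*)^q$, then
$$E(S_n-t)_+^q\le E(S_n^*-t)_+^q\qquad\text{for all }t\ge0. \tag{3.3}$$
For each $t\ge0$ and $r>q$, the weaker hypothesis $\boldsymbol\theta^r\preceq_{\rm w}(\boldsymbol\theta^*)^r$ fails to imply this inequality for some $n$ and some $G\in\mathcal L$.

In particular,
$$E\Big(\sum_i\theta_iZ_i-t\Big)_+^q\ \ge\ E\Big(\bar\theta\sum_iZ_i-t\Big)_+^q,\qquad\bar\theta=\Big(\frac1n\sum_i\theta_i^q\Big)^{1/q}.$$
Yu's theorem gives this bound only with the geometric mean, which is smaller than $\bar\theta$ for unequal weights.

Powers above $1$ lead to the $(1+\gamma)$-dominance of Müller, Scarsini, Tsetlin and Winkler [10]. For $0<\gamma\le1$, let $\mathcal U_\gamma$ be the class of $C^1$ functions $u$ on $\mathbb R_+$ with $0\le\gamma u'(y)\le u'(x)$ whenever $x\le y$.

**Corollary 3.3.** Let $0<\gamma\le1$ and $r>0$. The implication
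$$\boldsymbol\theta^r\preceq^{\rm w}(\boldsymbol\theta^*)^r\ \Longrightarrow\ Eu(S_n)\ge Eu(S_n^*)\ \text{ for all }u\in\mathcal U_\gamma$$
holds for all $n$ and all $G\in\mathcal L$ if and only if $r\ge1/\gamma$.

*Proof.* By Theorem 3.1 and (2.2), the implication holds exactly when $(b-t)u'(b)\le r\int_t^bu'$ for all $u\in\mathcal U_\gamma$ and $0\le t<b$. This is true if $r\gamma\ge1$. Conversely, let $u'$ equal $\gamma$ on $[0,1]$, increase to $1$ on $[1,1+\delta]$, and equal $1$ thereafter. Taking $t=0$ and $b=1+\delta$ and letting $\delta\to0$ gives $r\gamma\ge1$. ∎

The next example separates Corollary 3.2 from the two endpoint results, and shows that an assumption on $G$ is needed.

**Example 3.4.** Let $q=1/2$, $\boldsymbol\theta=(4,4)$ and $\boldsymbol\theta^*=(9,1)$, so that $\boldsymbol\theta^q\preceq^{\rm m}(\boldsymbol\theta^*)^q$.

- (i) For standard exponential $Z_i$, we have $P(S_2\le x)\sim x^2/32$ and $P(S_2^*\le x)\sim x^2/18$ as $x\downarrow0$. So $S_2$ is not stochastically smaller than $S_2^*$. Nevertheless (3.3) holds, although its test functions are not convex.
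- (ii) If $Z_i$ takes the values $0$ and $1$ with equal probability, then
$$E(S_2-1)_+^{1/2}=\frac{2\sqrt3+\sqrt7}4>\frac{\sqrt8+3}4=E(S_2^*-1)_+^{1/2}.$$
The strict inequality persists when small independent positive uniform variables are added to the $Z_i$.

### 3.2 Comparison of extreme order statistics

For parallel systems the same set $Q_f$ determines the answer. The class of baselines can be enlarged to $\mathcal R$, and the proof is shorter.

**Theorem 3.5.** Let $f$ be admissible and let $\phi:\mathbb R_+\to\mathbb R$ be continuous. The following are equivalent.

- (i) $\phi$ is increasing, and $(\phi(x)-\phi(0))/x^q$ is increasing for every $q\in Q_f$.
- (ii) For every $n\ge2$ and $G\in\mathcal R$, $\boldsymbol\theta\preceq_{\rm wf}\boldsymbol\theta^*$ implies $E\phi(X_{n:n})\le E\phi(X^*_{n:n})$.
- (iii) For every $n\ge2$ and every power function baseline, $\boldsymbol\theta\preceq^{\rm fm}\boldsymbol\theta^*$ implies the same inequality.

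*Proof.* Clearly (ii) implies (iii).

*(i) implies (ii).* Assume $\phi(0)=0$. Conditioning on $Z\le j$ preserves $\mathcal R$, so by monotone convergence we may assume that $Z$ is bounded. The function $L=-\log G$ is convex in $\log x$ and vanishes for large $x$. Hence, on $\{G>0\}$,
$$L(x)=\int\big(\log(r/x)\big)_+\,\kappa(dr)$$
for a positive measure $\kappa$.

Let $F$ and $F^*$ be the distribution functions of the two maxima, and put
$$\tilde\phi(y)=\int_0^yF^*\,d\phi,\qquad H(y)=\int_0^y\log(y/s)F^*(s)\,d\phi(s)=\int_0^y\tilde\phi(u)\frac{du}u .$$
No coordinate $\theta$ of either vector exceeds $\max_i\theta_i^*$. So, on $\{F^*>0\}$, the function $F^*(s)L(s/\theta)$ is at most $1$, and it vanishes for large $s$. Its integral with respect to $d\phi$ is therefore finite, and equals $\int H(r\theta)\,\kappa(dr)$.

We have $F-F^*\ge F^*\log(F/F^*)$ where $F^*>0$, and $F-F^*\ge0$ elsewhere. Therefore
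$$E\phi(X^*_{n:n})-E\phi(X_{n:n})=\int(F-F^*)\,d\phi\ge\int\sum_i\big[H(r\theta_i^*)-H(r\theta_i)\big]\kappa(dr).$$
For $c>1$ and nonnegative $q\in Q_f$,
$$\tilde\phi(cy)-\tilde\phi(y)\ge F^*(y)\big(\phi(cy)-\phi(y)\big)\ge(c^q-1)F^*(y)\phi(y)\ge(c^q-1)\tilde\phi(y).$$
So $\tilde\phi(cy)\ge c^q\tilde\phi(y)$, and this is trivial for $q<0$. By (2.1), $\tilde\phi(r\theta)/(\theta f'(\theta))$ is increasing in $\theta$. Thus $H(r\theta)$ is an increasing convex function of $f(\theta)$, and (M3) gives (ii).

*(iii) implies (i).* For the baseline $G_{\alpha,\eta}$, the maximum has density
$$\alpha F(s)\,s^{-1}\,\#\{i:\eta\theta_i>s\}, \tag{3.4}$$
and $F(s)\to1$ for each $s>0$ as $\alpha\downarrow0$. Fix $x>0$ and put $D(s)=\phi(\max(x,s))-\phi(x)$. Append $j$ components of scale $x/\eta$ and let $j\to\infty$. Their maximum tends to $x$, so $ED(X_{2:2})$ preserves $\preceq^{\rm fm}$. By (3.4),
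$$\alpha^{-1}ED(X_{2:2})\to\sum_{i=1}^2\int_0^{\eta\theta_i}D(s)\frac{ds}s .$$
Lemma 2.3 shows that $D(s)/s^q$ is increasing for every $q\in Q_f$. As $D$ vanishes on $(0,x]$, we get $\phi(s)\ge\phi(x)$ for $s>x$. Letting $x\downarrow0$ gives the rest of (i). ∎

The case $f=\log$ is the comparison of Khaledi, Farsinezhad and Kochar [6], which extends the exponential result of [7]. For positive powers, the order between the maxima also determines the order between the parameters.

**Theorem 3.6.** Let $q>0$. Then $\boldsymbol\theta^q\preceq_{\rm w}(\boldsymbol\theta^*)^q$ if and only if
$$E\big[X_{n:n}^q\,;X_{n:n}>t\big]\le E\big[(X^*_{n:n})^q\,;X^*_{n:n}>t\big] \tag{3.5}$$
for all $t>0$ and all $G\in\mathcal R$.

*Proof.* To obtain (3.5), apply Theorem 3.5 to $\phi(x)=x^q\min\{1,j(x-t)_+\}$ and let $j\to\infty$. Conversely, take $G=G_{\alpha,1}$. By (3.4), the left side of (3.5) divided by $\alpha$ tends to $q^{-1}\sum_i(\theta_i^q-t^q)_+$ as $\alpha\downarrow0$, and similarly for the right side. Now use (M3). ∎

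For $q=1$, inequality (3.5) for all $t$ is the starshaped order [15, Section 4.A.6], which is stronger than the increasing convex order. Thus reciprocal majorization of the rates $1/\theta_i$ is equivalent to the starshaped ordering of the two parallel systems for every baseline in $\mathcal R$.

Applying Theorem 3.6 to the variables $1/X_i$ gives the result for series systems.

**Corollary 3.7.** Let $q>0$. Then $\boldsymbol\theta^{-q}\preceq_{\rm w}(\boldsymbol\theta^*)^{-q}$ if and only if
$$E\big[X_{1:n}^{-q}\,;X_{1:n}<t\big]\le E\big[(X^*_{1:n})^{-q}\,;X^*_{1:n}<t\big]$$
for all $t>0$ and all absolutely continuous baselines such that $1-G(e^u)$ is log-concave in $u$.

### 3.3 Exchangeable components

Both endpoint inequalities for sums hold for exchangeable $Z_i$ whose logarithms have a jointly log-concave density; see [8] and [11, Remark 3.3]. One might expect Corollary 3.2 to hold in the same generality. It does not.

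**Example 3.8.** Let $(Z_1,Z_2)=(e^W,e^{-W})$, with $W$ uniform on $[-T,T]$, and let $\phi(x)=(x-8)_+^{1/2}$. Take $\boldsymbol\theta=(4,4)$ and $\boldsymbol\theta^*=(9,1)$ as before. Split the expectation according to which summand is larger, and call that summand $x$. For either vector and large $T$,
$$2T\,E\phi(\theta_1Z_1+\theta_2Z_2)=\sum_{i=1}^2\int_4^{\theta_ie^T}\phi\Big(x+\frac{\theta_1\theta_2}x\Big)\frac{dx}x .$$
The lower limit is really $\sqrt{\theta_1\theta_2}$, but for $\boldsymbol\theta^*$ the integrand vanishes on $[3,4]$.

Now $\phi(x+\theta_1\theta_2/x)=\sqrt x+O(x^{-1/2})$. The term $\sqrt x$ contributes $2e^{T/2}(\sqrt{\theta_1}+\sqrt{\theta_2})-8$, which is the same for both vectors. Therefore, as $T\to\infty$,
$$T\big[E\phi(S_2)-E\phi(S_2^*)\big]\to\int_4^\infty\Big[\phi\Big(x+\frac{16}x\Big)-\phi\Big(x+\frac9x\Big)\Big]\frac{dx}x>0 .$$
So (3.3) fails for large $T$. It still fails after small i.i.d. normal variables are added to $\log Z_1$ and $\log Z_2$. The resulting pair is exchangeable, and its logarithm has a log-concave density on $\mathbb R^2$.

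## 4 Conclusions

For admissible $f$, we have found all continuous test functions that preserve $f$-majorization of scale parameters, for standby systems over the class $\mathcal L$ and for parallel systems over the class $\mathcal R$. In both cases the answer depends on $f$ only through the values of $1+\theta f''(\theta)/f'(\theta)$.

The conditions are sharp for these classes as a whole, with $n$ arbitrary; a particular baseline may allow more test functions. We do not know whether the sufficiency part of Theorem 3.1 with $0<q<1$ extends to other symmetric increasing convex statistics, such as the sum of the $k$ largest order statistics.
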